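\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\Plow}{\underline{P}}
\newcommand{\Rup}{\overline{R}}
\newcommand{\eps}{\varepsilon}

\title{Imprecise Collectives Are Precise or Vacuous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Von Mises founded probability on two axioms: relative frequencies converge, and their limits are invariant under the selection of subsequences. When the first axiom is dropped, limits turn into upper previsions. Can the second be kept? Papamarcou and Fine showed that it can if selection is causal. We show that the answer is reversed for the selection rules of Kolmogorov and Loveland, which may inspect outcomes in any order. If the upper probability of a sequence over a finite set is invariant under all computable rules of this kind, then either the relative frequencies converge or the upper prevision is vacuous on a subset of the outcomes. Apart from the case of total ignorance, the convergence axiom is therefore a consequence of the randomness axiom. Under a much weaker randomness assumption, we show that every computable element of the credal set of a sequence is the limiting frequency of a selected subsequence. Finally, we locate the threshold between the causal and the non-causal answer: a non-linear upper prevision with positive lower probabilities has a collective if and only if the look-ahead of the rules is bounded.
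\end{abstract}

\section{Introduction}

\hfill\begin{minipage}{0.6\textwidth}
\footnotesize{\it A sequence is independent if certain salient asymptotic properties are invariant under the causal selection of subsequences.}

\hfill --- Adrian Papamarcou and Terrence Fine \citeyearpar{pf}
\end{minipage}
\medskip

Why should relative frequencies converge? In the theory of \citet{mises} they do so by decree. His first axiom says that limiting frequencies exist. His second, the axiom of randomness, says that a gambler cannot change them by choosing the trials in which to take part.

\citet{fdw} develop strict frequentism without the first axiom. The upper limits of the sample averages of any sequence form a coherent upper prevision, and on a finite possibility space every coherent upper prevision arises in this way. They leave the second axiom aside, and name as the next task to understand how relaxations of the two axioms are related. They describe two candidates. In the first, divergence is itself invariant, so that every selected subsequence has the same upper probability. In the second, frequencies converge along selection rules, but to limits which depend on the rule.

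The first candidate would make imprecise probability an attribute of a random sequence in just the sense in which probability is one for von Mises. It is supported by the existence theorem of \citet{pf}: on a finite space, every coherent upper probability is realized by a sequence on which it is invariant under a given countable family of causal selection rules. This suggests that randomness places no constraint on stability.

We show that this picture depends on the requirement that the gambler inspect the trials in chronological order. \citet{kolmogorov} and \citet{loveland} removed that requirement from the classical theory, where doing so has no effect on which probabilities are possible. In the imprecise theory it has the following consequences.
\begin{enumerate}[itemsep=0pt]
\item The only invariant upper previsions are the linear and the vacuous ones (Theorem~\ref{th:main}). So randomness implies convergence as soon as one event has upper probability strictly between $0$ and $1$.
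\item The convergent subsequences which the second candidate postulates exist automatically. If there is one event which no rule makes certain or impossible, then every computable point of the credal set is the limit along some rule (Theorem~\ref{th:limits}).
\item For positive lower probabilities, the change happens exactly when the look-ahead of the rules becomes unbounded, at however slow a computable rate (Theorem~\ref{th:lookahead}).
\end{enumerate}
In the first two statements the sequence is given. We do not assume that it was generated by a probability measure, and the rules are deterministic.

\subsection{Kolmogorov and Loveland - The Gambler's Perspective}

Let $\Omega$ be a finite set and $x=(x_1,x_2,\ldots)\in\Omega^\N$. We write $[n]=\{1,\ldots,n\}$.

\begin{definition}
A \emph{selection rule} $S$ proceeds in steps. In each step, as a function of the outcomes it has read so far, it names a position it has not yet read and declares whether it \emph{selects} that position. It then reads the outcome there. The rule is \emph{computable} if this function is total and computable. It is \emph{proper on $x$} if it selects infinitely many positions of $x$. In that case $S(x)$ is the sequence of selected outcomes, in the order of selection.
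\end{definition}

A rule is \emph{increasing} if it always selects positions in increasing order, so that $S(x)$ is a subsequence in the ordinary sense. All rules which we construct are increasing. A rule has \emph{look-ahead} $d\colon\N\to\N\cup\{0\}$ if, whenever it selects a position $n$, it has read no position beyond $n+d(n)$. The causal place selections of von Mises have look-ahead $0$.

\subsection{Papamarcou and Fine - The Imprecise Perspective}

Let $\Delta$ be the simplex of probabilities on $\Omega$, with the maximum norm $\|\cdot\|$. A \emph{coherent upper prevision} is a functional on gambles $X\colon\Omega\to\mathbb{R}$ of the form
\[
\Rup(X)=\max_{p\in K}\sum_{\omega\in\Omega}p(\omega)X(\omega),
\]
where $K\subseteq\Delta$ is non-empty, compact and convex. The \emph{credal set} $K$ is determined by $\Rup$ \citep[Theorem 3.6.1]{walley}. We call $\Rup$ \emph{linear} if $K$ is a point, and \emph{vacuous on} a non-empty set $F\subseteq\Omega$ if $\Rup(X)=\max_{\omega\in F}X(\omega)$.

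For a finite non-empty set $J$ of positions, let $r(J)\in\Delta$ be the vector of relative frequencies of the outcomes $x_n$, $n\in J$. Let $K_x$ be the convex hull of the cluster points of $r([n])$. It is the credal set of
\[
\Rup_x(X)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nX(x_i).
\]
For an event $A\subseteq\Omega$ with indicator $\chi_A$, put $\Pup_x(A)=\Rup_x(\chi_A)$ and $\Plow_x(A)=1-\Pup_x(A^c)$. If $S$ is proper on $x$, we write $K_S,\Rup_S,\Pup_S,\Plow_S$ for the corresponding objects of $S(x)$. The \emph{upper} and \emph{lower frequency} of a binary sequence are those of the event $\{1\}$.

\begin{definition}
Let $\mathcal S$ be a family of selection rules. A sequence $x$ is an \emph{imprecise collective} for $\mathcal S$ if $\Pup_S=\Pup_x$ for every $S\in\mathcal S$ which is proper on $x$. It is an \emph{$\Rup$-collective} for $\mathcal S$ if $\Rup_x=\Rup$ and $\Rup_S=\Rup$ for every such $S$.
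\end{definition}

The first notion is that of \citet{pf}. The second is stronger, since it concerns all gambles. When the relative frequencies of $x$ converge, both reduce to the definition of von Mises.

\section{From Randomness to Stability}

Our main result determines which upper previsions have collectives.

\begin{theorem}\label{th:main}
Let $x$ be an imprecise collective for the computable increasing selection rules. Then either the relative frequencies of $x$ converge, or $\Rup_x$ is vacuous on some $F\subseteq\Omega$.

Conversely, if $\Rup$ is linear or vacuous on some $F\subseteq\Omega$, then there is an $\Rup$-collective for every countable family of selection rules.
\end{theorem}

For a binary sequence, the interval between the lower and the upper frequency can thus be invariant only if it is a point or all of $[0,1]$. In particular, if the upper frequency is $\frac12$ along every computable rule, then the frequency converges to $\frac12$.

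The theorem rests on the following statement. It says that a low frequency which is reached infinitely often can be maintained for ever, unless ones can be predicted almost perfectly.

\begin{theorem}\label{th:key}
For every rational $c\in(0,1)$ there are eleven computable increasing selection rules with the following property. If a binary sequence has lower frequency less than $c$, then one of these rules is proper on it and selects a subsequence whose upper frequency is at most $c$ or equal to $1$.
\end{theorem}

We prove this in Section~\ref{sec:construction}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $A$ be an event with $\Pup_x(A)<1$. We claim that its relative frequency converges. Otherwise there is a rational $c$ with $\Plow_x(A)<c<\Pup_x(A)$. Applying Theorem~\ref{th:key} to $(\chi_A(x_n))_n$ gives a proper computable increasing rule $S$ with $\Pup_S(A)\le c$ or $\Pup_S(A)=1$. In both cases $\Pup_S(A)\neq\Pup_x(A)$, a contradiction.

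Suppose that some event $B$ has $0<\Pup_x(B)<1$. Its frequency converges, so $\Pup_x(B^c)=1-\Pup_x(B)<1$. For any event $A$, both $A\cap B$ and $A\cap B^c$ then have upper probability less than $1$. Their frequencies converge, and hence so does that of $A$.

Otherwise $\Pup_x$ takes only the values $0$ and $1$. Let $F=\{\omega\colon\Pup_x(\{\omega\})=1\}$. Every cluster point of $r([n])$ is supported on $F$, and the point mass at each $\omega\in F$ is a cluster point. Thus $\Rup_x$ is vacuous on $F$.

The converse is proved in Appendix~\ref{app:existence}.
\end{proof}

\begin{remark}
The first two paragraphs use only rules which look at the indicator of a single event. They therefore apply to any field of events on an arbitrary possibility space. If the upper probability is invariant under such rules, then either every event in the field has a limiting frequency, or every event in it has upper probability $0$ or $1$.
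\end{remark}

\section{Stable Subsequences}\label{sec:construction}

\subsection{The Argument --- Informally}

Cut the sequence into windows. We would like to select from windows with few ones, but we may not select what we have read. So we read half of each window and select from the other half. The sequence could be arranged so that the halves differ. To prevent this, we let the split depend on a short block of the sequence itself, the \emph{key}. Whatever the windows contain, few keys split them badly. If the actual key is one of those few, then a second rule, which reads the windows first and the key afterwards, can predict the ones in the key. We call such a rule an \emph{auditor}.

The main obstacle is that suitable windows may be rarer than any computable bound. When the next one arrives, it is enormous compared with all that has been selected so far. Its first few selected outcomes can then ruin the upper frequency, whatever its overall frequency is. We need a very small representative sample of a very large window. A long key cannot protect a small sample, because spoiling the sample reveals only a negligible part of the key. A short key cannot address the window.

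We therefore shrink the window in many steps, using a \emph{seed} of the appropriate length for each step. An auditor has to deal with short seeds before long ones, since otherwise its earlier errors would swamp its successes. But it needs the long seeds in order to know what the short ones act on, and it cannot predict a seed which it has read. We resolve this by using samplers in which each sample point depends on very few bits of the seed.

Finally, Theorem~\ref{th:key} allows us to predict only ones, so keys and seeds must contain many of them. We arrange this in Section~\ref{sec:completing}.

\subsection{Samplers and Audits}

The first tool is a form of locally computable extractor \citep{lu,vadhan}, viewed as a sampler \citep{zuckerman}. A direct proof is in Appendix~\ref{app:sampler}. Let $V(\ell,\delta)$ be the number of strings in $\{0,1\}^\ell$ at Hamming distance less than $\delta\ell$ from a given one. Then $V(\ell,1/\ell)=1$, and $V(\ell,\delta)\le2^{H(\delta)\ell}$ for $\delta\le\frac12$, where $H$ is the binary entropy.

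\begin{lemma}\label{lem:sampler}
Let $\ell,n,a,t\in\N$ and rationals $\delta,\eps\in(0,\frac12]$ satisfy
\[
n\ge12\,\ell a^2\eps^{-4}\qquad\text{and}\qquad(1-\delta)^t\le\frac{\eps^2}{4a}.
\]
Then one can compute maps $\varphi_s\colon[n]\to[a]$, for $s\in\{0,1\}^\ell$, and sets $I_v\subseteq[\ell]$ of size at most $t$, for $v\in[n]$, such that:
\begin{enumerate}[label=\emph{(\alph*)},itemsep=0pt]
\item $\varphi_s(v)$ depends only on $v$ and the restriction of $s$ to $I_v$;
\item for each $f\colon[n]\times[a]\to[0,1]$, at most $4a\eps^{-2}V(\ell,\delta)$ strings $s$ satisfy
\[
\Big|\frac1n\sum_{v}f(v,\varphi_s(v))-\frac1{na}\sum_{v,u}f(v,u)\Big|>\eps.
\]
\end{enumerate}
\end{lemma}

The second tool is the halving algorithm \citep{barzdin,littlestone}. Fix an event $B$. For a finite set $J$ of positions, \emph{the string on $J$} is $(\chi_B(x_n))_{n\in J}$, read from left to right. Let $\mathcal L$ be a list of binary strings of length $|J|$.

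To \emph{audit $J$ against $\mathcal L$}, a rule goes through $J$ from left to right and keeps those members of $\mathcal L$ which agree with the string on $J$ at all earlier positions. It selects an unread position if some members are left and at least half of them have a $1$ there. It reads the other unread positions without selecting them. The \emph{cost} of the audit is $\lambda=1+\log_2\max(1,|\mathcal L|)$. Its \emph{yield} $w$ is the largest number of previously unread ones in an initial segment of $J$ on which the string agrees with a member of $\mathcal L$. For the empty list, $w=0$.

\begin{lemma}\label{lem:audit}
Suppose that a rule $S$ performs successive audits with costs $\lambda_i$ and yields $w_i$, and selects nothing else. If $\sup_i w_i/(\lambda_1+\cdots+\lambda_i)=\infty$, then $S$ is proper and $\Pup_S(B)=1$.
\end{lemma}

\begin{proof}
Each selected zero removes at least half of a non-empty list, so the $i$th audit selects at most $\lambda_i$ zeros. Within the segment which defines $w_i$ the list is non-empty, and each unread one which is not selected also removes at least half of it. So the audit selects at least $w_i-\lambda_i$ ones. At its end, the rule has selected at most $\lambda_1+\cdots+\lambda_i$ zeros in total.
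\end{proof}

Every auditor has a \emph{dual}, which uses the same lists but exchanges the roles of $0$ and $1$ in the audits. The lemma applies to it with $B^c$ in place of $B$.

\subsection{The Argument --- Formally}\label{sec:formal}

We work with a general finite $\Omega$ and a fixed event $B$, since the construction will be used three times. Fix a sufficiently large absolute constant $k_0$. Put
\[
n_k=2^{k^2},\qquad a_k=\frac{n_{k+1}}{n_k}=2^{2k+1},\qquad \ell_k=n_{k-3},\qquad \eps_k=k^{-2},
\]
\[
\kappa_1=k_0,\qquad\kappa_{j+1}=\kappa_j^2,\qquad L_j=2^{\kappa_j}.
\]
We cut $\N$ into consecutive intervals as follows.
\begin{description}[itemsep=0pt]
\item[epoch] Epoch $j\ge1$ consists of a \emph{key block} $Z_j$ of length $L_j$, followed by the levels $k=\kappa_j,\ldots,\kappa_{j+1}-1$.
\item[level] Level $k$ consists of $64^k$ windows. We call the first of them the \emph{spare} window and the others \emph{ordinary}.
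\item[window] A window of level $k$ consists of $n_k/\ell_k=2^{6k-9}$ cells. Its length is $2n_k$.
\item[cell] A cell of level $k$ consists of $\ell_k$ pairs of positions.
\end{description}
Level $k-1$ has length $2^{4k-4}n_k$, whereas $3\cdot8^k$ windows of level $k$ have total length $6\cdot2^{3k}n_k$. Consequently:
\begin{equation}\label{eq:null}
\parbox{0.85\textwidth}{A union of key blocks and of at most $3\cdot8^k$ windows from each level $k$ has density zero. A window containing the position $N$ has length $o(N)$.}
\end{equation}

\paragraph{Keys.}
The \emph{key} $z_j$ is the string on $Z_j$. For a level $k$ in epoch $j$, apply Lemma~\ref{lem:sampler} with
\[
(\ell,n,a,\delta,\eps)=(L_j,\ \ell_k,\ 2,\ 1/L_j,\ \eps_k)
\]
and $t$ large enough. This is possible because $L_j\le2^k$ and $k\ge k_0$. In each cell of the level, put member number $\varphi_{z_j}(v)$ of the $v$th pair into the \emph{reserve} of the cell, and the other member into its \emph{test half}. The reserve and the test half $T(W)$ of a window $W$ are the unions of those of its cells.

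Call $z_j$ \emph{good} if, for every level $k$ of epoch $j$ and every cell $C$ of that level, the frequency vector of the reserve of $C$ is within $\eps_k$ of $r(C)$. Otherwise call it \emph{bad}. For a good key the same bound holds for test halves, since $r(C)$ is the average over the two halves. By averaging over cells, both bounds also hold for windows.

The \emph{key auditor} treats the epochs in turn. It reads all levels of epoch $j$, computes the list of strings which would be bad as values of $z_j$, and audits $Z_j$ against this list.

\begin{lemma}\label{lem:keys}
If infinitely many keys $z_j$ are bad and contain at least $\kappa_j^3$ ones, then the key auditor $S$ is proper and $\Pup_S(B)=1$.
\end{lemma}

\begin{proof}
Level $k$ has at most $2^{12k}$ cells. Apply Lemma~\ref{lem:sampler}(b) to each cell and to the indicator of each outcome. The list has at most
\[
\sum_{k<\kappa_{j+1}}|\Omega|\cdot2^{12k}\cdot8k^4=2^{O(\kappa_j^2)}
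\]
members. So the first $j$ audits have total cost $O(\kappa_j^2)$. A bad key with $\kappa_j^3$ ones gives yield at least $\kappa_j^3$, and Lemma~\ref{lem:audit} applies.
\end{proof}

\paragraph{Plans.}
The three applications differ in which windows they use and in where they find their seeds.

\begin{definition}
A \emph{plan} is an algorithm which reads only key blocks and test halves, and which on every sequence goes on reading new positions for ever. It works in rounds $k=k_0,k_0+1,\ldots$.
\begin{enumerate}[itemsep=0pt]
\item In round $k$ it \emph{announces} $8^k$ windows. They have level at least $k$ and lie to the right of all windows announced in earlier rounds.
\item If one of these windows has level $h$, then for each $i$ with $k\le i<h$ the plan also announces a \emph{seed set} $\Sigma_i$ of $\ell_i$ positions, unless it has done so before.
\item Seed sets lie in the reserves of windows which are never announced, and $\Sigma_i$ lies to the left of $\Sigma_{i'}$ when $i<i'$.
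\end{enumerate}
The plan is \emph{complete on $x$} if all its rounds end. The \emph{seed} $s_i$ is the string on $\Sigma_i$.
\end{definition}

For $i\ge k_0$, apply Lemma~\ref{lem:sampler} with
\[
(\ell,n,a,t,\delta,\eps)=(\ell_i,\ n_i,\ a_i,\ i^3,\ 1/i,\ \eps_i).
\]
The hypotheses hold because $2^{6i-9}\ge12\cdot2^{4i+2}i^8$ and $e^{-i^2}\le i^{-4}2^{-2i-3}$. Identify $[n_i]\times[a_i]$ with $[n_{i+1}]$. The seed $s_i$ then defines an injection
\[
\pi_i\colon[n_i]\to[n_{i+1}],\qquad\pi_i(v)=(v,\varphi_{s_i}(v)).
\]
One value of $\pi_i$ can be found by reading at most $i^3$ positions of $\Sigma_i$.

Let $W$ be a window of level $h$ which is announced in round $k$. Identify its reserve with $[n_h]$. For $k\le i\le h$, let $W^i$ be the image of $[n_i]$ under $\pi_{h-1}\circ\cdots\circ\pi_i$. Thus
\[
W^k\subseteq W^{k+1}\subseteq\cdots\subseteq W^h,\qquad|W^i|=n_i,
\]
and $W^h$ is the whole reserve. We call $W^k$ the \emph{sample} of $W$.

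The \emph{main rule} runs the plan. After each round it reads the new seed sets, and then selects the samples of the windows of that round from left to right. It has not read these positions before, so it is a computable increasing selection rule. Before round $k>k_0$ it has selected at least
\begin{equation}\label{eq:past}
8^{k-1}n_{k-1}=2^{k-2}n_k
\end{equation}
positions, whereas each sample of round $k$ has size $n_k$.

\paragraph{Seeds.}
Call a window \emph{relevant to $i$} if it is announced in a round $k\le i$ and has level $h>i$. There are at most $2\cdot8^i$ such windows. Call the seed $s_i$ \emph{good} if
\[
\|r(W^i)-r(W^{i+1})\|\le\eps_i\quad\text{for every $W$ relevant to $i$},
\]
and \emph{bad} otherwise.

There are five \emph{seed auditors}, one for each residue $\rho$ modulo $5$. Each runs the plan. After a round $i\equiv\rho$, if $\Sigma_i$ has been announced, it does the following.
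\begin{enumerate}[itemsep=0pt]
\item For each relevant $W$, of level $h$, it computes the enumeration
\[
\pi_{h-1}\circ\cdots\circ\pi_{i+1}\colon[n_{i+1}]\to W^{i+1},
\]
reading only those positions of $\Sigma_{i+1},\ldots,\Sigma_{h-1}$ which are needed for this.
\item It reads the outcomes on these sets $W^{i+1}$.
\item From this information it computes the list of strings which would be bad as values of $s_i$, and it audits $\Sigma_i$ against this list.
\end{enumerate}
The seed sets in the first step have already been announced, and the enumerations do not involve $s_i$. A seed set $\Sigma_i$ is announced by round $i$ if at all. So if the plan is complete, every seed is audited by one of the five.

\begin{lemma}\label{lem:seeds}
Let the plan be complete on $x$ and let $\theta>0$. If infinitely many seeds $s_i$ are bad and contain at least $\theta\ell_i$ ones, then one of the seed auditors $S$ is proper and $\Pup_S(B)=1$.
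\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sampler}(b) to the indicator of each outcome on each set $W^{i+1}$, enumerated as above. The list for $s_i$ has at most
\[
2\cdot8^i\,|\Omega|\cdot4a_i\,i^4\cdot2^{H(1/i)\ell_i}=2^{o(\ell_i)}
\]
members. Since $\ell_i$ grows at least geometrically, the audits up to and including that of $\Sigma_i$ have total cost $o(\ell_i)$.

We now bound the part of $\Sigma_i$ which its auditor has read before auditing it. Such positions are read only in preparation for the audit of some $\Sigma_m$ with $m\le i-5$. For that audit, $\pi_i$ is evaluated only at the points
\[
\pi_{i-1}\circ\cdots\circ\pi_{m+1}(v),\qquad v\in[n_{m+1}].
\]
These points are the same for all windows. Hence the number of positions of $\Sigma_i$ which have been read is at most
\[
i^3\sum_{m\le i-5}n_{m+1}\le2i^3n_{i-4}=o(n_{i-3})=o(\ell_i).
\]
A bad seed with $\theta\ell_i$ ones therefore gives yield at least $(\theta-o(1))\ell_i$. Infinitely many of these seeds belong to the same residue, and Lemma~\ref{lem:audit} applies to its auditor.
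\end{proof}

When the auditors fail, the samples resemble the test halves.

\begin{lemma}\label{lem:transfer}
Suppose that the plan is complete on $x$ and that only finitely many keys and seeds are bad. Then for all large $k$ and all windows $W$ announced in round $k$,
\[
\|r(W^k)-r(T(W))\|\le2\eps_k+\sum_{i\ge k}\eps_i=O(1/k).
\]
\end{lemma}

\begin{proof}
Let $h\ge k$ be the level of $W$. The key gives $\|r(W^h)-r(T(W))\|\le2\eps_h$. The seeds give $\|r(W^i)-r(W^{i+1})\|\le\eps_i$ for $k\le i<h$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{th:key}}\label{sec:completing}

Now let $\Omega=\{0,1\}$ and $B=\{1\}$. Call the key $z_j$ \emph{rich} if it contains at least $\kappa_j^3$ ones. Four further rules ensure that keys are rich.

\begin{lemma}\label{lem:rich}
There are four computable increasing rules with the following property. If none of them selects an infinite subsequence of $x$ with upper frequency $0$ or $1$, then all but finitely many keys are rich.
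\end{lemma}

\begin{proof}
The first rule selects all key blocks. If only finitely many keys were rich, then $Z_1,\ldots,Z_j$ would contain $O(\kappa_j^3)=O(\kappa_{j-1}^6)=o(L_{j-1})$ ones, and this rule would have upper frequency $0$. So infinitely many keys are rich.

Since $L_{j+1}=L_j^{\kappa_j}$, we can identify the positions of $Z_{j+1}$ with the $\kappa_j$-tuples of positions of $Z_j$. The \emph{address} of a rich key $z_j$ is the position of $Z_{j+1}$ which corresponds to the tuple of its first $\kappa_j$ ones. The second rule reads the key blocks in turn. When $z_j$ is rich, it leaves the address of $z_j$ until it has read the rest of $Z_{j+1}$. It selects the address if the rest contains fewer than $\kappa_{j+1}^3$ ones, and it selects nothing else.

The third rule treats the even $j$ in turn, and the fourth treats the odd $j$. Each reads $Z_{j+1}$ and then audits $Z_j$, which it has not yet read. If $z_{j+1}$ has at most $\kappa_{j+1}^3$ ones, the list contains, for each of these ones, the indicator string of the corresponding tuple. Otherwise the list is empty. The audit of $Z_j$ costs at most $1+6\log_2\kappa_j$, so the total cost up to $j$ is $O(\log\kappa_j)$.

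Suppose that the second rule selects a one in $Z_{j+1}$. Then $z_{j+1}$ has at most $\kappa_{j+1}^3$ ones, and $z_j$ agrees with a member of the list up to its $\kappa_j$th one. So the audit of $Z_j$ has yield at least $\kappa_j$. By Lemma~\ref{lem:audit} this happens only finitely often. The second rule thus selects only finitely many ones. It cannot have upper frequency $0$, so it selects only finitely many positions.

But it selects a position whenever $z_j$ is rich and $z_{j+1}$ is not. From some point on, every rich key is therefore followed by a rich key.
\end{proof}

Call a window \emph{low} if the frequency of ones in its test half is at most $c$. Call level $h$ \emph{active} if it has at least $2\cdot8^h$ low ordinary windows.

\begin{lemma}\label{lem:active}
If $x$ has lower frequency less than $c$ and only finitely many keys are bad, then infinitely many levels are active.
\end{lemma}

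\begin{proof}
Suppose not. By (\ref{eq:null}), all but $o(N)$ positions of $[N]$ lie in windows which are contained in $[N]$ and are not low. With finitely many exceptions, such a window of level $h$ has a frequency of ones greater than $c-\eps_h$. So the lower frequency of $x$ is at least $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:key}]
Consider the following plan. In round $k$ it examines the levels in order until it has found the least active level $h\ge k$. It announces the next $8^k$ low ordinary windows of that level. There are enough of them, because only rounds $k\le h$ use level $h$ and $\sum_{k\le h}8^k\le2\cdot8^h$.

Each level $i$ with $k\le i<h$ is inactive. It therefore contains a window which is not low, and hence a cell whose test half has a frequency of ones greater than $c$. The plan takes the reserve of the first such cell as $\Sigma_i$. No window of an inactive level is ever announced, so this is a plan.

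The eleven rules are the four of Lemma~\ref{lem:rich}, the key auditor, and the five seed auditors and the main rule of this plan. Let $x$ have lower frequency less than $c$. Suppose that each of the first ten rules either is not proper or has upper frequency in $(c,1)$.

By Lemmas~\ref{lem:rich} and~\ref{lem:keys}, only finitely many keys are bad. By Lemma~\ref{lem:active}, the plan is complete. For large $i$, the seed $s_i$ contains at least $(c-2\eps_i)\ell_i\ge\frac c2\ell_i$ ones. So by Lemma~\ref{lem:seeds}, only finitely many seeds are bad. Lemma~\ref{lem:transfer} now shows that every sample of round $k$ has a frequency of ones at most $c+O(1/k)$. By (\ref{eq:past}), each sample is negligible compared with what was selected before it. Hence the main rule is proper and has upper frequency at most $c$.
\end{proof}

\section{From Cluster Points to Limits}

Theorem~\ref{th:main} shows that invariance is too much to ask of an imprecise probability. A weaker requirement is that selection should not enlarge the credal set. We call $x$ a \emph{dominated collective} for $\mathcal S$ if $K_S\subseteq K_x$ for every $S\in\mathcal S$ which is proper on $x$. Every coherent upper prevision has dominated collectives (Proposition~\ref{prop:dominated}).

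The next result gives a frequency meaning to the individual elements of the credal set of such a sequence. Its hypothesis concerns a single event.

\begin{theorem}\label{th:limits}
Let $x\in\Omega^\N$. Suppose that there is an event $B$ such that $\Plow_S(B)>0$ and $\Pup_S(B)<1$ for every computable increasing rule $S$ which is proper on $x$. Let $\gamma\ge0$ be rational, and let $q\in\Delta$ be a computable point within distance $\gamma$ of $K_x$. Then there is a computable increasing rule $S$, proper on $x$, such that every point of $K_S$ is within $\gamma$ of $q$.

In particular, every computable $q\in K_x$ is the limit of the relative frequencies along a computable increasing rule.
\end{theorem}

\begin{proof}
At least half of the symbols of any key or seed are ones, or at least half are zeros. Apply Lemmas~\ref{lem:keys} and~\ref{lem:seeds} to the auditors and to their duals. It follows that only finitely many keys are bad, and that for any plan which is complete on $x$ only finitely many seeds are bad.

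Let $\Gamma$ be the set of cluster points of $r(W)$ as $W$ runs through the ordinary windows. It is compact. Since the keys are eventually good, it is also the set of cluster points of $r(T(W))$. By (\ref{eq:null}), $r([N])$ differs by $o(1)$ from an average of the vectors $r(W)$ of ordinary windows, in which the weight of each fixed window tends to zero. Hence $K_x$ lies in the convex hull of $\Gamma$.

Choose $p\in K_x$ with $\|p-q\|\le\gamma$, and put $b_k=2^{\lfloor k/2\rfloor}$. By Carath\'eodory's theorem, $p$ is a convex combination of at most $|\Omega|$ points of $\Gamma$. Rounding the weights shows that $p$ is within $|\Omega|/b_k$ of the mean of $b_k$ points of $\Gamma$, with repetitions allowed. So arbitrarily far to the right there are distinct ordinary windows $W_1,\ldots,W_{b_k}$ with
\[
\Big\|\frac1{b_k}\sum_{m=1}^{b_k}r(T(W_m))-q\Big\|<\gamma+\frac{|\Omega|+1}{b_k}.
\]
Call such a set of windows a \emph{batch}. The inequality is strict and $q$ is computable. A batch can therefore be found by reading more and more test halves while approximating $q$ more and more closely.

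In round $k$, let the plan find and announce $8^k/b_k$ batches of windows of level at least $k$, each to the right of the previous batch. Let $\Sigma_i$ be the reserve of the first cell of the spare window of level $i$. This plan is complete on $x$.

By Lemma~\ref{lem:transfer}, the union of the samples of a batch has a frequency vector within $\gamma+o(1)$ of $q$. Its size is $b_kn_k$, which by (\ref{eq:past}) is negligible compared with what was selected before. Since balls are convex, the main rule has the required property.
\end{proof}

\begin{corollary}
Let $x$ be a dominated collective for the computable rules, with $\Plow_x(B)>0$ and $\Pup_x(B)<1$ for some event $B$. Then $p\in K_x$ if and only if, for every $\gamma>0$, there is a proper computable rule along which the relative frequencies eventually stay within $\gamma$ of $p$.
\end{corollary}

\begin{proof}
If $p\in K_x$, apply Theorem~\ref{th:limits} to a rational point close to $p$. The converse holds because $K_S\subseteq K_x$ and $K_x$ is closed.
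\end{proof}

This covers the whole convex hull $K_x$, including points which the relative frequencies of $x$ never approach.

\section{Unstable Collectives and Look-Ahead}

How far must the gambler depart from chronological order before unstable collectives disappear?

\begin{theorem}\label{th:lookahead}
Let $\Rup$ be a coherent upper prevision which is not linear and which gives every outcome positive lower probability. Let $d\colon\N\to\N\cup\{0\}$ be computable and non-decreasing. There is an $\Rup$-collective for the computable rules with look-ahead $d$ if and only if $d$ is bounded.
\end{theorem}

Existence follows from the next proposition, which is proved in Appendix~\ref{app:bounded}.

\begin{proposition}\label{prop:bounded}
Let $\Rup$ be a coherent upper prevision which gives every outcome positive lower probability. Let $\mathcal S$ be a countable family of rules, each of which has a constant look-ahead. Then there is an $\Rup$-collective for $\mathcal S$. If all rules in $\mathcal S$ have look-ahead $0$, positivity is not needed.
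\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:lookahead}]
It remains to treat unbounded $d$. Suppose that $x$ is an $\Rup$-collective for the computable rules with look-ahead $d$. By the assumptions on $\Rup$, there are an event $B$ and a rational $c$ with
\[
0<\Plow_x(B)<c<\Pup_x(B)<1.
\]
Compute intervals $E_1,E_2,\ldots$, each to the right of the previous one, such that $E_j$ has the length of epoch $j$ and $d(\min E_j)\ge|E_j|$. Let $y$ be the binary sequence of the values $\chi_B(x_n)$ for $n\in\bigcup_jE_j$. These positions are selected by a causal rule, so $y$ has lower frequency $\Plow_x(B)<c$.

We apply Section~\ref{sec:formal} to $y$, using the plan from the proof of Theorem~\ref{th:key} with one change. When the plan first uses an active level $h$, say in round $k$, it takes as $\Sigma_k,\ldots,\Sigma_{h-1}$ consecutive disjoint parts of the reserve of the spare window of level $h$. There is room for them, since $\sum_{k\le i<h}\ell_i\le n_h$.

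Consider the end of a round $i$, and let $h$ be the least active level with $h\ge i$. The plan has read nothing beyond level $h$. The windows of round $i$, the windows relevant to $i$, and the seed sets $\Sigma_i,\ldots,\Sigma_{h-1}$ all lie in level $h$. So when the main rule or a seed auditor selects a position, it has read nothing in a later epoch. The same holds for the key auditor and for all the duals. Viewed as rules for $x$, they therefore all have look-ahead $d$.

By invariance, none of them attains upper probability $1$ for $B$ or for $B^c$. Every key or seed is at least half ones or at least half zeros. So Lemma~\ref{lem:keys} and its dual show that only finitely many keys are bad. The plan is then complete by Lemma~\ref{lem:active}, and Lemma~\ref{lem:seeds} and its dual show that only finitely many seeds are bad. By Lemma~\ref{lem:transfer} and (\ref{eq:past}), the main rule $S$ is proper and $\Pup_S(B)\le c<\Pup_x(B)$. This is a contradiction.
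\end{proof}

\section{Related Work}

\citet{wald} proved that classical collectives exist for every countable family of place selections. The closest predecessor of our work is the imprecise version of this theorem \citep[Theorem 2.2]{pf}, which treats upper probabilities and causal rules. \citet[Theorem 3.1]{fdw} realize all upper previsions, but without selection rules. The last sentence of Proposition~\ref{prop:bounded} contains both statements. Theorems~\ref{th:main} and~\ref{th:lookahead} show where existence ends.

The wish to dispense with the convergence axiom is old. \citet[Section 64]{popper} replaced limits by cluster points and postulated a unique cluster point which is insensitive to certain selections. \citet{fine} showed that finite sequences of high complexity exhibit apparent convergence, and so located the source of stability in randomness. \citet{fdw} suggest comparing this with randomness in the sense of selection rules. Theorem~\ref{th:main} is a counterpart of Fine's conclusion in that sense. It does not compare the complexity of the sequence with any reference value.

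\citet{wf}, \citet{cozman} and \citet{fierens} study data generated from a set of probabilities, and the latter two estimate this set from frequencies along subsequences. Their guarantees refer to a generating model. Theorem~\ref{th:limits} concerns an individual sequence and produces convergent subsequences.

\citet{dcdb} and \citet{persiau} study algorithmic randomness for probability intervals. Their version of Church randomness requires the frequencies along computable causal rules to lie asymptotically within an interval. It is thus a domination requirement, like ours in Section 4. \citet{dcdb} show that interval randomness cannot always be explained by a more precise computable forecasting system. Our results are compatible with this, since we find stable subsequences and do not forecast every trial.

Our tools come from computability and complexity theory. \citet{merkle} proved that Kolmogorov--Loveland stochastic sequences have effective dimension $1$. Their result already embodies the principle that a non-monotonic rule can exploit a short description of a block. Sampling with imperfect random bits is treated by \citet{zuckerman}, and local samplers were developed for bounded-storage cryptography by \citet{lu} and \citet{vadhan}. We claim no novelty for Lemmas~\ref{lem:sampler} and~\ref{lem:audit}. What we add is the chain of local samplers whose seeds can all be audited by finitely many rules, and the way in which keys and seeds are found in the sequence itself.

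\section{Conclusion}

The two axioms of von Mises are not independent once the gambler may inspect trials out of order. Invariance of the upper probability leaves only precise probability and total ignorance. A frequentist theory of imprecise probability must therefore either restrict how the gambler inspects the trials or replace invariance by domination. In the latter case, provided that some event is bounded away from both certainty and impossibility, the credal set consists of the frequencies of approximately stable subsequences.

Some questions remain. Theorem~\ref{th:lookahead} assumes positive lower probabilities. Without this assumption our auditors may have to postpone a seed for a time which has no computable bound, and we do not know whether that is necessary. Our rules also choose their reading order adaptively, and we do not know whether fixed computable orders would suffice. Finally, the block lengths in our construction are far too large for use with data. A quantitative version would say how much instability a finite sequence can display while resisting a given set of rules.

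\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}

Put $\eta=\eps^2/(2a)$. Call two strings \emph{far} if their Hamming distance is at least $\delta\ell$. Independently for each $v\in[n]$, draw $t$ independent uniform coordinates from $[\ell]$ and a uniformly random function $\{0,1\}^t\to[a]$. Let $\varphi_s(v)$ be the value of this function at the chosen coordinates of $s$. Then (a) holds.

If $s$ and $s'$ are far, then $\varphi_s(v)=\varphi_{s'}(v)$ with probability at most $1/a+(1-\delta)^t\le1/a+\eta/2$. By Hoeffding's inequality, the probability that $\varphi_s$ and $\varphi_{s'}$ agree at more than $(1/a+\eta)n$ points is at most
\[
e^{-n\eta^2/2}\le e^{-3\ell/2}<4^{-\ell}.
\]
So there is a choice for which no far pair agrees at more than $(1/a+\eta)n$ points. Exhaustive search finds one.

We deduce (b) by the usual argument for the Johnson bound. Define vectors in $\mathbb{R}^{[n]\times[a]}$ by
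\[
g(v,u)=f(v,u)-\frac1a\sum_{u'}f(v,u'),\qquad\psi_s(v,u)=\mathbf 1[u=\varphi_s(v)]-\frac1a.
\]
The deviation in (b) is $\langle g,\psi_s\rangle/n$. We have $\langle g,g\rangle\le na$ and $\langle\psi_s,\psi_s\rangle\le n$, and $\langle\psi_s,\psi_{s'}\rangle\le\eta n$ when $s,s'$ are far. Suppose that $M\ge1$ pairwise far strings all have deviation greater than $\eps$. Applying the Cauchy--Schwarz inequality to $g$ and the sum of their vectors $\psi_s$ gives
\[
M^2\eps^2n^2\le na\,(Mn+M^2\eta n)=n^2\Big(Ma+\frac{M^2\eps^2}2\Big).
\]
Hence $M\le2a\eps^{-2}$. Take a maximal such family. Every string with deviation greater than $\eps$ is at distance less than $\delta\ell$ from one of its members. So there are at most $2a\eps^{-2}V(\ell,\delta)$ such strings. The same argument with $-g$ treats deviations below $-\eps$. \qed

\subsection{Linear and Vacuous Collectives}\label{app:existence}

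We use the following form of the martingale strong law \citep[Section 12.14]{williams}. If $(\xi_i)$ are uniformly bounded martingale differences and $\sigma_i\in\{0,1\}$ is predictable, then almost surely
\begin{equation}\label{eq:lln}
\sum_{i\le t}\sigma_i\xi_i=O(1)+o\Big(\sum_{i\le t}\sigma_i\Big).
\end{equation}
Write $e_\omega\in\Delta$ for the point mass at $\omega$. The next proof uses the familiar device of independent trials with varying probabilities; compare \citet{wf} and \citet{lambalgen}.

\begin{proposition}\label{prop:dominated}
For every credal set $K$ and every countable family $\mathcal S$ of rules, there is a dominated collective $x$ for $\mathcal S$ with $K_x=K$.
\end{proposition}

\begin{proof}
Let $(q_m)$ be a sequence in $K$ in which each point of a countable dense subset of $K$ occurs infinitely often. Put $p_n=q_m$ for $m!\le n<(m+1)!$, and draw the $x_n$ independently with laws $p_n$. When a rule names a position $n$, the conditional law of $x_n$, given what the rule has read, is $p_n$. By (\ref{eq:lln}), almost surely the frequency vector along each proper rule of $\mathcal S$ differs by $o(1)$ from an average of vectors $p_n$. So $K_S\subseteq K$. For the rule which selects everything in order, the same estimate shows that $K_x\subseteq K$ and that every point of the dense subset is a cluster point. So $K_x=K$.
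\end{proof}

If $K$ is a point, this is the converse part of Theorem~\ref{th:main} for linear $\Rup$.

Now let $\Rup$ be vacuous on $F$, and add to $\mathcal S$ the rule which selects everything in order. We work in the compact space $F^\N$. For $S\in\mathcal S$, $\omega\in F$ and $m\in\N$, let $G_{S,\omega,m}$ be the union of two open sets. The first is the interior of the set on which $S$ is not proper. The second is the set on which, at some moment, $S$ has selected at least $m$ outcomes and a fraction at least $1-1/m$ of them equal $\omega$.

We claim that $G_{S,\omega,m}$ is dense. Fix the outcomes on a finite set $J$ of positions and run $S$. Suppose that some sequence, consistent with all outcomes fixed so far, makes $S$ select a further position outside $J$. Follow that sequence up to the first such selection, fixing the outcomes which are read on the way, and fix the outcome at the selected position to be $\omega$. Repeat this for as long as possible. If the procedure stops, then finitely many outcomes force $S$ not to be proper. If it does not stop, then all selected outcomes outside $J$ equal $\omega$, and after finitely many steps we are in the second open set. This proves the claim.

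By Baire's theorem, some $x\in F^\N$ lies in all the sets $G_{S,\omega,m}$. Along every rule of $\mathcal S$ which is proper on $x$, each $e_\omega$ with $\omega\in F$ is a cluster point. So $x$ is an $\Rup$-collective for $\mathcal S$. \qed

\section{Existence of Collectives under Bounded Look-Ahead}\label{app:bounded}

We prove Proposition~\ref{prop:bounded} by a randomized priority construction.

Let $S$ have constant look-ahead $D$. Whether $S$ selects $n$ depends only on the outcomes $x_i$ with $i\le n+D$ and $i\ne n$. If $N$ is the largest position it has selected at some moment, then it will select at most $D$ further positions below $N$. So listing the selected outcomes in their natural order does not change the cluster points, and we use this order below.

\subsection{The Construction}

Let $K$ be the credal set of $\Rup$, and let $\beta=\min\{p(\omega)\colon p\in K,\ \omega\in\Omega\}$. Add to $\mathcal S$ the rule which selects everything in order. Take a sequence of pairs $(S_m,q_m)\in\mathcal S\times K$ in which every pair of a rule and a point of a fixed countable dense subset of $K$ occurs infinitely often. Let $D_m$ be the largest of the look-aheads of $S_1,\ldots,S_m$. Let $\sigma_m(n)\in\{0,1\}$ indicate whether $S_m$ selects $n$.

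We say that requirement $m$ is \emph{met by time $t$} if, for some $t'\le t$, the rule $S_m$ selects at least $m$ positions in $[t']$ and their frequency vector is within $1/m$ of $q_m$. Requirement $m$ \emph{claims} a position $n\ge m$ if
\begin{enumerate}[itemsep=0pt]
\item it is not met by time $n-2D_m-1$, and
\item $\sigma_m(n)=1$ for some continuation of $(x_i)_{i<n-D_m}$.
\end{enumerate}
Both conditions depend only on $(x_i)_{i<n-D_m}$. Put $p_n=q_m$ for the least $m$ which claims $n$, and $p_n=q_1$ if there is none. Let $U_1,U_2,\ldots$ be independent uniform random variables. Generate $x_n$ with law $p_n$ as a fixed function of $p_n$ and $U_n$.

\subsection{Completing the Proof of Proposition~\ref{prop:bounded}}

Let $\mathcal E_m$ be the event that the requirements $1,\ldots,m-1$ claim only finitely many positions.

\begin{lemma}\label{lem:lag}
Almost surely on $\mathcal E_m$, if $S_m$ is proper, then
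\[
\sum_{n\le t}\sigma_m(n)\,(e_{x_n}-p_n)=o\Big(\sum_{n\le t}\sigma_m(n)\Big).
\]
\end{lemma}

\begin{proof}
For $N\in\N$, consider the modified process, driven by the same variables $U_n$, in which requirements below $m$ may not claim positions $n\ge N$. On $\mathcal E_m$ the original process coincides with one of these countably many processes. So it suffices to prove the estimate for each of them.

Put $D=D_m$ and let $n\ge N$. Since $D_{m'}\ge D$ for $m'\ge m$, the vectors $p_n,\ldots,p_{n+D}$ of the modified process are functions of $U_1,\ldots,U_{n-1}$. Hence $x_{n+1},\ldots,x_{n+D}$ do not depend on $U_n$. It follows that $p_n$ and $\sigma_m(n)$ are measurable with respect to the $\sigma$-field $\mathcal G_n$ generated by the $U_i$ with $i\le n+D$ and $i\ne n$. The conditional law of $x_n$ given $\mathcal G_n$ is $p_n$. Moreover, $\mathcal G_n\subseteq\mathcal G_{n+D+1}$, and $x_n$ is $\mathcal G_{n+D+1}$-measurable. We can thus apply (\ref{eq:lln}) along each residue class modulo $D+1$ and add the results.
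\end{proof}

\begin{lemma}\label{lem:finite}
Almost surely, every requirement claims only finitely many positions.
\end{lemma}

\begin{proof}
Assume by induction that $\mathcal E_m$ has probability one, and put $D=D_m$. Consider the event that $m$ claims infinitely many positions. On this event $m$ is never met.

If $m$ claims $n$, then the conditional probability of $\sigma_m(n)=1$, given $(x_i)_{i<n-D}$, is at least $\beta^{2D+1}$. When $D=0$ it is $1$, whatever the value of $\beta$. Apply L\'evy's conditional Borel--Cantelli lemma \citep[Section 12.15]{williams} along each residue class modulo $2D+1$. It shows that, almost surely on our event, $S_m$ is proper.

Since $m$ is never met, it claims every position $n\ge m$ which $S_m$ selects. On $\mathcal E_m$, all but finitely many of these positions therefore have $p_n=q_m$. By Lemma~\ref{lem:lag}, the frequencies along $S_m$ converge to $q_m$. So $m$ is met after all, and our event has probability zero.
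\end{proof}

Take a realization for which the conclusions of both lemmas hold for all $m$, and let $S\in\mathcal S$ be proper on it. All $p_n$ lie in the compact convex set $K$, so Lemma~\ref{lem:lag} gives $K_S\subseteq K$. Every requirement $m$ with $S_m=S$ is met, since otherwise it would claim infinitely many positions. Hence every point of the dense subset is a cluster point along $S$, and $K_S=K$. For the rule which selects everything this gives $K_x=K$. \qed

\end{document}
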